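\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\PA}{\mathit{PA}}
\newcommand{\Sib}{\mathit{Sib}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\diag}{\operatorname{diag}}

\title{How Many Environments Does Regression Invariance Need\\ Under Hidden Confounding?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear Gaussian causal models whose coefficients are shared by several environments, while the noise variances and the strength of hidden confounding change. Suppose that each variable is confounded with at most $b$ of its own parents. We prove that $2b+2$ generic environments identify everything that any number of environments can identify, whatever the size and the in-degree of the graph. The bound is attained for every $b$. For a known graph, the identified coefficients are exactly those identified by non-Gaussian noise under general confounding. For an unknown graph, $2b+2$ environments determine the set of covariance matrices that further environments could produce. For $b=0$, we give an algorithm that recovers the graph and its coefficients from two environments without a faithfulness assumption.
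\end{abstract}

\section{Introduction}

Data from several environments can reveal causal directions that a single Gaussian distribution hides. Ghassami, Salehkaleybar, Kiyavash and Zhang \cite{gskz} considered a linear structural equation model (SEM) with fixed coefficients and changing noise variances. They observed that the regression of an effect on its causes survives such a change, whereas the reverse regression typically does not. This comparison uses only two environments. Their model, however, has no hidden variables.

We ask what becomes of the number two when hidden confounders are present and their influence also changes. Consider
\[
X_1=N_1,\qquad X_2=aX_1+N_2,\qquad X_3=cX_1+c'X_2+N_3,
\]
where $N_1$ is correlated with both $N_2$ and $N_3$, and the latter two are uncorrelated. Regressing a variable on its parents no longer gives invariant coefficients. What holds in every environment is that $X_2-aX_1$ and $X_3-cX_1-c'X_2$ are uncorrelated. This gives one equation per environment in three unknowns. As we will see, two environments leave a curve of solutions, three can leave a second solution, and four leave only the true one.

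In a large graph these equations are coupled, and one might expect the required number of environments to grow with the number of variables, or at least with the in-degree. It depends on neither. Four environments suffice for every graph in which each variable is confounded with at most one of its parents.

\textbf{Related Work.}
Invariance across environments was used for causal prediction in \cite{icp}, and \cite{borriero} studies it in graphs with latent variables. Without hidden variables, the equivalence classes under changes of noise variance are described in \cite{gnies}, and a constant number of environments suffices even for nonlinear mechanisms \cite{montagna}.

With hidden variables, identification through heteroscedasticity goes back to \cite{rigobon,lewbel}. Methods for whole graphs usually restrict how the confounding changes. The backShift method \cite{backshift} needs three environments, and the covariances between noises must stay fixed. When its auxiliary variables are environment indicators, the method of Zou, Li and Lin \cite{zou} also keeps these covariances fixed, and its rank condition requires $p+1$ environments for $p$ variables. Xu, Hyv\"arinen and Magliacane \cite{xu} recover a mixed graph once the noises have been identified, which they achieve through particular kinds of change such as rescaling, masking or hard interventions. Other work treats explicit latent variables with heterogeneous variances \cite{adams}, or uses higher moments in two environments \cite{kivva}. We instead let all variances and all nonzero covariances of the noises change freely, and use second moments only.

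For one Gaussian environment and a known graph, the coefficients of bow-free graphs are generically identifiable \cite{brito}. The half-trek criterion \cite{htc} is a sufficient condition for more general graphs. The results closest to ours concern non-Gaussian noise. Tramontano, Drton and Etesami \cite{tde} give a complete criterion for the coefficients of a known graph, and Wang and Drton \cite{bang} recover an unknown bow-free graph with generic parameters from higher moments. We show how many Gaussian environments are needed to replace non-Gaussianity in these two results.

Bounding the number of experiments by a dimension count is a classical idea: Sontag \cite{sontag} showed that $2r+1$ experiments suffice for $r$ unknown parameters. Here $r$ would be the number of directed edges. Our argument removes from the count all edges except the confounded ones into two vertices.

\textbf{Contribution.}
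Our main result is that $2b+2$ generic environments exclude accidental invariances (Theorem~\ref{thm:main}). It yields a complete identification criterion for a known graph and a complete, though exhaustive, algorithm for an unknown graph (Section~\ref{sec:complete}). We show that $2b+1$ environments are not enough for either task (Section~\ref{sec:lower}). Finally, for $b=0$ we give a two-environment algorithm that is polynomial for bounded in-degree and is correct for all values of the coefficients and of the confounding (Section~\ref{sec:alg}).

\section{Regression Invariance with Hidden Variables}

\begin{definition}
A \emph{graph} $G$ on $V=\{1,\dots,p\}$ has directed edges, which form no directed cycle, and bidirected edges. Let $\PA(v)$ be the set of parents of $v$, and let $\Sib(v)$ consist of $v$ and all $u$ with $u\leftrightarrow v$. A pair $u\ne v$ is \emph{unconfounded} if $u\notin\Sib(v)$. Put
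\[
P_v=\PA(v)\setminus\Sib(v),\qquad b_v=|\PA(v)\cap\Sib(v)|,\qquad D_v=\{j:\Sib(j)\subseteq\Sib(v)\}.
\]
The \emph{bow-degree} of $G$ is $\max_v b_v$, and $G$ is \emph{bow-free} if this is zero.
\end{definition}

Let $L_G$ be the space of symmetric matrices whose $(u,v)$ entry is zero for every unconfounded pair. A matrix $B$ is \emph{supported on} $G$ if $B_{vk}=0$ for $k\notin\PA(v)$. In environment $i\in\{1,\dots,M\}$ the data satisfy
\begin{equation}\label{eq:model}
X=BX+N,\qquad \operatorname{Cov}(N)=\Omega_i,\qquad \Sigma_i=A\Omega_iA^T,\qquad A=(I-B)^{-1},
\end{equation}
where $B$ is supported on $G$ and $\Omega_i\in L_G$ is positive definite. The noises are centered Gaussian, so the data determine $\Sigma_1,\dots,\Sigma_M$ and nothing else. The \emph{parameters} are $(B,\Omega_1,\dots,\Omega_M)$, and ``almost all'' refers to Lebesgue measure.

This model arises from that of \cite{gskz} by hiding variables. Give each bidirected edge a hidden parent of its two endpoints, with fixed nonzero coefficients, and let all noise variances vary. Then $\Omega_i$ ranges over an open subset of $L_G$.

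Vectors of coefficients are rows. We write $e_v$ for a unit vector, $A_v$ and $A_S$ for rows of $A$, $A_{S,T}$ for a submatrix, and $\row(\cdot)$ for a row space.

\begin{definition}\label{def:fit}
Let $H$ be a candidate graph, and let $C$ be supported on $H$. Put $W=(I-C)A$, so that the residual vector is $(I-C)X=WN$, and let $w_v$ be row $v$ of $W$.
\begin{itemize}
\item $C$ is a \emph{fit} of $H$ if $(I-C)\Sigma_i(I-C)^T\in L_H$ for all $i$.
\item A fit is \emph{regular} if $[(I-C)\Sigma_1]_{P_v,P_v}$ is invertible for every $v$, with $P_v$ taken in $H$.
\item A fit is \emph{stable} if $WL_GW^T\subseteq L_H$.
\end{itemize}
\end{definition}

The fits of $H$ are the ways in which $H$ can explain the data. If $H$ has no bidirected edges, row $v$ of a fit gives the regression of $X_v$ on its parents in every environment, so the pair $(X_v,\PA(v))$ lies in the regression invariance set of \cite{gskz}. Regularity says that the residuals of the unconfounded parents are relevant instruments for those parents. It can be checked from the data, and the true fit is regular for almost all parameters.

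A stable fit remains a fit in every environment that the true model can produce. Stability is thus the analogue of the regression stability assumption of \cite{gskz}, and our question is how many environments make it hold. The next two lemmas describe stable fits. Their argument follows \cite[Lemma 3.3]{tde}; for $H=G$, the matrices in Lemma~\ref{lem:shape} form the group studied in \cite{dkz}.

\begin{lemma}\label{lem:support}
For any graph $\Gamma$ and vectors $x,y$, we have $x\Theta y^T=0$ for all $\Theta\in L_\Gamma$ if and only if there are no $j\in\supp x$ and $k\in\supp y$ with $k\in\Sib_\Gamma(j)$.
\end{lemma}

\begin{lemma}\label{lem:shape}
Let $W$ be invertible with $WL_GW^T\subseteq L_H$, and let $\pi$ be a permutation with $W_{\pi(v),v}\neq0$ for all $v$. Then $\pi$ maps bidirected edges of $G$ to bidirected edges of $H$. If $G$ and $H$ have equally many bidirected edges, then $WL_GW^T=L_H$ and $\supp w_{\pi(v)}\subseteq D_v$ for all $v$, with $D_v$ taken in $G$. Conversely, if $\supp w_v\subseteq D_v$ for all $v$, then $WL_GW^T\subseteq L_G$.
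\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Complete Identification from Few Environments}\label{sec:complete}

Let $\epsilon_{uv}=1$ if a directed edge joins $u$ and $v$ in $H$, and $\epsilon_{uv}=0$ otherwise. Define
\[
\mu(H)=\max\{\,b_u+b_v+\epsilon_{uv}:\ u,v\text{ unconfounded in }H\,\},
\]
with $\mu(H)=0$ if there is no such pair. If $H$ has bow-degree at most $b$, then $\mu(H)\le 2b+1$.

\begin{theorem}\label{thm:main}
Let the data come from $G$, and let $H$ be a graph with $M>\mu(H)$. For every $B$ and almost all $(\Omega_1,\dots,\Omega_M)$, every regular fit of $H$ is stable. If $H=G$, every fit is stable. In particular, $2b+2$ environments suffice when $H$ has bow-degree at most $b$.
\end{theorem}

The proof is in Appendix~\ref{app:main}, and its idea is as follows. Take the first vertex $v$ at which a fit is unstable. Each earlier residual is stably uncorrelated with the residuals of its unconfounded parents, which confines it to one of finitely many affine spaces of dimension at most $b$. The residual of $v$ can have more freedom. However, each extra dimension forces an independent equation in every environment, and that equation involves only one earlier residual. So $r$ equations per environment involve at most $b+r+rb\le(2b+1)r$ unknowns.

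\textbf{Known graph.}
For $Q\subseteq\PA(v)$, let $\phi_v(Q)$ be the largest number of vertex-disjoint directed paths from $V\setminus D_v$ to $Q$, where paths of length zero are allowed. It is computed by a maximum flow.

\begin{theorem}\label{thm:known}
Let the data come from $G$.
\begin{enumerate}
\item[(a)] If $M>\mu(G)$, then for every $B$ and almost all $(\Omega_i)$, the fits of $G$ are exactly the matrices $C$ supported on $G$ such that $(B_v-C_v)A$ vanishes outside $D_v$ for every $v$.
\item[(b)] If $M>\mu(G)$, then for almost all parameters, the coefficient of an edge $k\to v$ is the same in all fits of $G$ if and only if
\begin{equation}\label{eq:flow}
\phi_v(\PA(v)\setminus\{k\})<\phi_v(\PA(v)).
\end{equation}
If \eqref{eq:flow} fails, then for almost all $B$ no number of environments determines this coefficient.
\item[(c)] If $M=\mu(G)$, then for every $B$ and almost all $(\Omega_i)$, the description in (a) holds in a neighborhood of $B$.
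\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:known}. The linear system in (a) and the condition \eqref{eq:flow} are those found for non-Gaussian noise in \cite[Lemma 3.3 and Theorem 3.6]{tde}. What is new is that $2b+2$ Gaussian covariance matrices attain them, and that $2b+1$ attain them locally.

A sufficient condition survives when only the variances are generic. Let $\Omega_i=\Psi_i+\diag(\theta_i)$ with arbitrary positive semidefinite $\Psi_i\in L_G$, and let $M>\mu(G)$. Appendix~\ref{app:known} also shows that, for almost all $(\theta_i)$, every fit of $G$ has $(B_v-C_v)A$ vanishing outside $\Sib(v)$. So for almost all $B$, condition \eqref{eq:flow} still suffices if the paths are required to start in $V\setminus\Sib(v)$.

\textbf{Unknown graph.}
Algorithm~\ref{alg:base} uses only a bound on the bow-degree. The existence of a regular fit is a first-order statement over the reals and is therefore decidable. We make no claim of efficiency for this algorithm.

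\begin{algorithm}[h]
\caption{Exhaustive Search}\label{alg:base}
\begin{algorithmic}
\STATE {\bf Input:} $\Sigma_1,\dots,\Sigma_M$ and a bound $b$.
\STATE List the graphs of bow-degree at most $b$ that have a regular fit.
\STATE {\bf Output:} A listed graph $H$ with the fewest bidirected edges, and a regular fit $C$ of $H$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:unknown}
Let $G$ have bow-degree at most $b$, and let $M\ge2b+2$. For almost all parameters, Algorithm~\ref{alg:base} has an output, and every possible output $(H,C)$ satisfies the following.
\begin{enumerate}
\item[(a)] $(I-C)^{-1}L_H(I-C)^{-T}=AL_GA^T$.
\item[(b)] There is an isomorphism $\pi$ from the bidirected part of $G$ to that of $H$ such that the residual of $\pi(v)$ is a linear combination of the noises $N_j$, $j\in D_v$.
\item[(c)] If $D_v=\{v\}$ for all $v$, then $C=B$, and $H$ has the same bidirected edges as $G$.
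\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:unknown}. Part (a) is a completeness statement: the output and the true model allow exactly the same covariance matrices, so no further environment can separate them. The space $AL_GA^T$ can have dimension of order $p^2$, yet $2b+2$ of its points determine it.

\begin{example}
Let the bidirected edges form a cycle through all $p\ge4$ vertices, and let the directed edges form any acyclic graph. Then $b\le2$ and $D_v=\{v\}$ for all $v$. Six generic environments recover $B$ and the confounded pairs, for every $p$. This includes the case of a complete directed part, in which every bidirected edge belongs to a bow.
\end{example}

\section{Lower Bounds}\label{sec:lower}

Let $G_b$ have vertex set $Q\cup\{u,v\}$ with $|Q|=b$. Its directed edges are $u\to v$, together with $q\to u$ and $q\to v$ for all $q\in Q$. Every pair except $\{u,v\}$ is joined by a bidirected edge. Let $H_b$ be obtained by reversing $u\to v$. Both graphs have bow-degree $b$ and $\mu=2b+1$. The example in the introduction is $G_1$, and $G_0$, $H_0$ are the two orientations of a single edge.

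\begin{theorem}\label{thm:lower}
Let the data come from $G_b$.
\begin{enumerate}
\item[(a)] If $M\le2b$, then $G_b$ has infinitely many fits for almost all parameters.
\item[(b)] If $b\ge1$ and $M=2b+1$, then on a nonempty open set of parameters, $G_b$ has a fit $C$ with $C_{vu}\ne B_{vu}$.
\item[(c)] If $M=2b+1$, then on a nonempty open set of parameters, $H_b$ has a regular fit.
\item[(d)] If $M=2b+2$, then for almost all parameters, $B$ is the only fit of $G_b$, and $H_b$ has no fit.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. These obstructions apply to every method, because different fits generate the same distributions. In the worst case over graphs of bow-degree $b$, the number $2b+2$ is therefore exact for the structure when $b\ge0$, and for the coefficients of a known graph when $b\ge1$. For $b=0$ and a known graph, one environment is enough \cite{brito}.

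\section{IRI Algorithm}\label{sec:alg}

For bow-free graphs, the search can be replaced by direct comparisons of regression coefficients. We call the procedure \emph{Iterated Residual Invariance} (IRI). In this section,
\[
\Omega_i=\Psi_i+\diag(\theta_i),\qquad \theta_i\in(0,\infty)^p,\qquad i=1,2,
\]
where $\Psi_1,\Psi_2$ are arbitrary positive semidefinite matrices. The graph $G$ has $k\to v$ when $B_{vk}\ne0$, and $u\leftrightarrow v$ when $(\Psi_i)_{uv}\ne0$ for some $i$. Only the variances $\theta_1,\theta_2$ are taken to be generic.

Given a current estimate $C$ and a set $S\subseteq V\setminus\{v\}$, regress $X_v$ on $X_S$, using the current residuals of $S$ as instruments. The coefficient vector in environment $i$ is
\begin{equation}\label{eq:iv}
\beta^{(i)}_S(v\mid C)=[\Sigma_i(I-C)^T]_{v,S}\,\big([\Sigma_i(I-C)^T]_{S,S}\big)^{-1}.
\end{equation}
For $C=0$ this is ordinary regression, so the first round of IRI examines the regression invariance set of \cite{gskz}. Residuals serve as instruments in \cite{aux}, and the iteration is modeled on \cite{bang}. We replace the higher-moment tests of \cite{bang} by a comparison of two environments, and use a selection rule that tolerates cancellations between paths.

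\begin{algorithm}[h]
\caption{IRI Algorithm}\label{alg:iri}
\begin{algorithmic}
\STATE {\bf Input:} $\Sigma_1,\Sigma_2$ and a bound $d$ on the in-degree. Set $C=0$.
\FOR{$t=1,\dots,p-1$}
\STATE Choose a topological order $o:V\to\{1,\dots,p\}$ of the directed graph of $C$.
\FOR{each $v\in V$}
\STATE Accept $S\subseteq V\setminus\{v\}$, $|S|\le d$, if $\beta^{(1)}_S(v\mid C)=\beta^{(2)}_S(v\mid C)$ and this vector has no zero entry. The empty set is always accepted.
\STATE Take the accepted $S$ maximizing $\sum_{k\in S}2^{o(k)}$. Let $C'_v$ be $\beta^{(1)}_S(v\mid C)$ padded with zeros.
\ENDFOR
\STATE Set $C=C'$.
\ENDFOR
\STATE {\bf Output:} $C$, and an edge $u\leftrightarrow v$ for each $u\neq v$ with $[(I-C)\Sigma_i(I-C)^T]_{uv}\ne0$ for some $i$.
\end{algorithmic}
\end{algorithm}

Let $\tau_S(v)=A_{v,S}A_{S,S}^{-1}$. Split each directed path from $S$ to $v$ at its last vertex in $S$. This shows that entry $k$ of $\tau_S(v)$ is the total weight of the paths from $k$ to $v$ that meet $S$ only in $k$. Thus $\tau_S(v)$ is the effect on $X_v$ of a joint intervention on $X_S$. Call $C$ \emph{causal} if each row $C_v$ equals some $\tau_S(v)$ padded with zeros.

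\begin{lemma}\label{lem:iv}
Fix $B,\Psi_1,\Psi_2$. For almost all $(\theta_1,\theta_2)$, the following holds for every causal $C$, every $v$ and every $S\subseteq V\setminus\{v\}$. The vectors \eqref{eq:iv} are defined, and if they agree in the two environments, then they equal $\tau_S(v)$.
\end{lemma}

\begin{theorem}\label{thm:iri}
For every $B,\Psi_1,\Psi_2$ and almost all $(\theta_1,\theta_2)$, the output of IRI is causal. If $G$ is bow-free with in-degree at most $d$, then the output is exactly $B$ and the bidirected edges of $G$.
\end{theorem}

Both statements are proved in Appendix~\ref{app:iri}.

\begin{example}
Let $X_1=N_1$, $X_2=aX_1+N_2$ and $X_3=cX_2+N_3$, with $1\leftrightarrow3$ and $ac\neq0$. Write $\omega_{jk}$ for the noise covariances in one environment. The regressions of $X_3$ on $X_1$, on $X_2$, and on both have coefficients
\[
ac+\frac{\omega_{13}}{\omega_{11}},\qquad c+\frac{a\,\omega_{13}}{a^2\omega_{11}+\omega_{22}},\qquad \Big(\frac{\omega_{13}}{\omega_{11}},\,c\Big).
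\]
None of these is invariant. The first round of IRI finds $a$. The second round uses $X_2-aX_1$ as an instrument and finds $c$.
\end{example}

\textbf{Analysis of the Algorithm.}
IRI makes at most $p^{d+2}$ comparisons, each involving linear systems of size at most $d$. Given $n$ independent samples per environment, use sample covariances and treat quantities smaller than $n^{-1/4}$ in absolute value as zero. Every quantity tested is a rational function of $(\Sigma_1,\Sigma_2)$ that is defined at the true value, so its error is $O_P(n^{-1/2})$. With a fixed rule for choosing $o$, all decisions agree with the population decisions with probability tending to one. We do not give finite-sample bounds, and none of our results covers the case in which some noise variances stay fixed.

\appendix

\section{Proof of Lemmas \ref{lem:support} and \ref{lem:shape}}\label{app:lemmas}

\emph{Lemma~\ref{lem:support}.} The expression $x\Theta y^T$ vanishes on $L_\Gamma$ exactly when $x_jy_j=0$ for all $j$ and $x_jy_k+x_ky_j=0$ for all $j\leftrightarrow k$. Under the first condition, $(x_jy_k)(x_ky_j)=0$. Two numbers with zero sum and zero product are both zero, which gives the claim. \qed

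\medskip
\emph{Lemma~\ref{lem:shape}.} Suppose that $u\ne v$, $j\in\supp w_{\pi(v)}$ and $u\in\Sib_G(j)$. Since $u\in\supp w_{\pi(u)}$, Lemma~\ref{lem:support} gives $\Theta\in L_G$ with $w_{\pi(u)}\Theta w_{\pi(v)}^T\ne0$. Hence $\pi(u)\leftrightarrow\pi(v)$ in $H$.

Taking $j=v$ shows that $\pi$ preserves bidirected edges. If the numbers of these edges agree, then $\pi$ is an isomorphism of the bidirected parts, and $WL_GW^T=L_H$ because the dimensions agree. For general $j$ we then get $u\leftrightarrow v$ in $G$, so $\Sib_G(j)\subseteq\Sib_G(v)$.

For the converse, suppose that $j\in D_v$, $k\in D_u$ and $k\in\Sib(j)$. Then $k\in\Sib(v)$, so $v\in\Sib(k)\subseteq\Sib(u)$. By Lemma~\ref{lem:support}, $w_u\Theta w_v^T=0$ for every unconfounded pair $u,v$ and every $\Theta\in L_G$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use standard facts about semialgebraic sets \cite{bcr}. Projections preserve semialgebraicity and do not increase dimension. A set whose base has dimension at most $s$ and whose fibers have dimension at most $s'$ has dimension at most $s+s'$. A subset of $\mathbb R^n$ of dimension less than $n$ is null. All exceptional sets below are semialgebraic, so by Fubini's theorem a statement for every $B$ and almost all $(\Omega_i)$ holds for almost all parameters.

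\begin{lemma}\label{lem:count}
Let $L$ be a finite-dimensional real vector space, and let $\mathcal U$ be a semialgebraic set with $\dim\mathcal U<Mr$. For $x\in\mathcal U$ and $i\le M$, let $g_{i,x}:L\to\mathbb R^r$ be a surjective affine map that depends polynomially on $x$. Then for almost all $(\Theta_i)\in L^M$, no $x\in\mathcal U$ satisfies $g_{i,x}(\Theta_i)=0$ for all $i$.
\end{lemma}

\begin{proof}
The solutions $(x,\Theta_1,\dots,\Theta_M)$ form a set whose fibers over $\mathcal U$ have dimension $M(\dim L-r)$. This set, and hence its projection to $L^M$, has dimension less than $M\dim L$.
\end{proof}

We prove a more general statement, in which a graph $\Gamma$ specifies which entries of the noise covariances are generic. For the rest of this appendix, $\PA(v)$, $P_v$, $b_v$ and unconfounded pairs refer to $H$. Fix the invertible matrix $A$. Call $C$ \emph{anchored} if for every $v$ there is $\Theta\in L_\Gamma$ such that $W_{P_v}\Theta A_{P_v}^T$ is invertible. Define linear functionals on $L_\Gamma$ by
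\[
\ell_{kv}(\Theta)=w_k\Theta w_v^T,\qquad\text{and put}\qquad \rho_v=\dim\operatorname{span}\{\ell_{kv}:k\in P_v\}.
\]
For $T\subseteq V$, let
\[
\mathcal W_v(T)=\{w\in A_v+\row(A_{\PA(v)}):\ \supp w\subseteq T\}.
\]
This affine space depends only on $A,H,v,T$, and $w_v\in\mathcal W_v(\supp w_v)$.

\begin{lemma}\label{lem:dim}
If $C$ is anchored, then $\dim\mathcal W_v(\supp w_v)\le b_v+\rho_v$ for every $v$.
\end{lemma}

\begin{proof}
Put $T=\supp w_v$ and define
\[
Y=\{y\in\row(W_{P_v}):\ y\Theta w_v^T=0\text{ for all }\Theta\in L_\Gamma\},\qquad
Z=\{z\in\row(A_{P_v}):\ \supp z\subseteq T\}.
\]
The rows of $W$ are independent, so $\dim Y=|P_v|-\rho_v$. The condition in Lemma~\ref{lem:support} depends only on supports and passes to smaller supports. Hence $y\Theta z^T=0$ for all $y\in Y$, $z\in Z$ and $\Theta\in L_\Gamma$. Since $C$ is anchored, some such $\Theta$ defines a nondegenerate pairing between $\row(W_{P_v})$ and $\row(A_{P_v})$. Therefore $\dim Z\le|P_v|-\dim Y=\rho_v$.

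The direction space of $\mathcal W_v(T)$ meets $\row(A_{P_v})$ in $Z$, and $\row(A_{P_v})$ has codimension $b_v$ in $\row(A_{\PA(v)})$. The bound follows.
\end{proof}

\begin{proposition}\label{prop:general}
Fix $A$, $\Gamma$, $H$ and symmetric matrices $\Psi_1,\dots,\Psi_M$, with $M>\mu(H)$. For almost all $(\Theta_i)\in L_\Gamma^M$ the following holds. If $C$ is supported on $H$, is anchored, and satisfies
\begin{equation}\label{eq:fit}
w_k(\Psi_i+\Theta_i)w_v^T=0\qquad\text{for all $i$ and all unconfounded pairs $k,v$},
\end{equation}
then $\ell_{kv}=0$ for all unconfounded pairs $k,v$.
\end{proposition}

\begin{proof}
We first define the exceptional set. Consider a vertex $v$, a nonempty set $K\subseteq V\setminus\{v\}$, and sets $T_j\subseteq V$ for $j\in K\cup\{v\}$, such that
\begin{equation}\label{eq:small}
\sum_{j\in K\cup\{v\}}\dim\mathcal W_j(T_j)\le\mu(H)\,|K|.
\end{equation}
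Let $\mathcal U$ be the set of tuples $(w_j)\in\prod_j\mathcal W_j(T_j)$ for which the functionals $\ell_{kv}$, $k\in K$, are linearly independent. Apply Lemma~\ref{lem:count} with $r=|K|$ and $g_i(\Theta)=(w_k(\Psi_i+\Theta)w_v^T)_{k\in K}$. Outside a null set of $(\Theta_i)$, no tuple in $\mathcal U$ solves these equations. There are finitely many choices of $v,K,(T_j)$, and we discard the union of their null sets.

Now suppose that an anchored $C$ satisfies \eqref{eq:fit} but violates the conclusion. Fix a topological order of $H$. Let $v$ be the first vertex for which some earlier $k_0$, unconfounded with $v$, has $\ell_{k_0v}\ne0$. For any $k$ earlier than $v$, the vertices of $P_k$ precede $k$ and are unconfounded with $k$. Hence $\rho_k=0$.

If $\rho_v>0$, choose $K\subseteq P_v$ such that $(\ell_{kv})_{k\in K}$ is a basis of the span defining $\rho_v$. Otherwise take $K=\{k_0\}$. In both cases the functionals indexed by $K$ are independent, $|K\cap P_v|=\rho_v$, and every $k\in K$ precedes $v$ and is unconfounded with $v$. Put $T_j=\supp w_j$. By Lemma~\ref{lem:dim},
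\[
\sum_{j\in K\cup\{v\}}\dim\mathcal W_j(T_j)\ \le\ b_v+|K\cap P_v|+\sum_{k\in K}b_k\ \le\ \sum_{k\in K}(b_v+\epsilon_{kv}+b_k)\ \le\ \mu(H)\,|K|.
\]
So \eqref{eq:small} holds, and the rows of $W$ give a solution in the corresponding set $\mathcal U$. This was excluded.
\end{proof}

To obtain Theorem~\ref{thm:main}, take $\Gamma=G$, $\Psi_i=0$ and $\Theta_i=\Omega_i$. Then \eqref{eq:fit} says that $C$ is a fit, and the conclusion says that it is stable. A regular fit is anchored, because $(I-C)\Sigma_1=W\Omega_1A^T$ and $\Omega_1\in L_G$.

If $H=G$, then $A$ and $W$ are unit lower triangular in a topological order of $G$. Let $\Theta$ be the diagonal matrix with ones on $P_v$ and zeros elsewhere. Then $W_{P_v}\Theta A_{P_v}^T=W_{P_v,P_v}A_{P_v,P_v}^T$ has determinant one. So every $C$ supported on $G$ is anchored, for any $\Gamma$. \qed

\section{Proof of Theorem \ref{thm:known}}\label{app:known}

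Since $A=I+BA$, we have $w_v=e_v+x_v$ with $x_v=(B_v-C_v)A$. As $C$ varies, each $x_v$ ranges freely over $\row(A_{\PA(v)})$, and it is supported on proper ancestors of $v$. Let $\mathcal S$ be the linear space of tuples $(x_v)$ in which every $x_v$ vanishes outside $D_v$. By Lemma~\ref{lem:shape} with $\pi$ the identity, $\mathcal S$ is exactly the set of stable fits.

\emph{(a)} By Theorem~\ref{thm:main}, all fits are stable.

\emph{(b)} The coefficient of $k\to v$ is constant on $\mathcal S$ exactly when every left null vector of $A_{\PA(v),V\setminus D_v}$ has entry zero at $k$. This happens exactly when deleting row $k$ lowers the rank. By the Lindstr\"om--Gessel--Viennot lemma \cite[Lemma 3.3]{std}, for almost all $B$ the rank of $A_{Q,U}$ is the largest number of vertex-disjoint directed paths from $U$ to $Q$. This gives \eqref{eq:flow}. The last assertion holds because stable fits are fits for every $M$.

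\emph{(c)} Fix a topological order. For an unconfounded pair with $k$ before $v$, the equation $w_k\Omega_iw_v^T=0$ has linear part $f_{kv}(\Omega_i)$ at $x=0$, where
\[
f_{kv}(\Omega)=x_k\Omega e_v^T+e_k\Omega x_v^T .
\]
The first term involves only entries $\Omega_{jv}$ with $j$ before $k$. The second involves only entries $\Omega_{kj}$ with $j$ before $v$. These are distinct coordinates. So $f_{kv}$ vanishes on $L_G$ exactly when $x_k$ vanishes on $\Sib(v)$ and $x_v$ vanishes on $\Sib(k)$. Since $V\setminus D_v=\bigcup_{k\notin\Sib(v)}\Sib(k)$, all the $f_{kv}$ vanish on $L_G$ exactly when $x\in\mathcal S$.

We claim that for almost all $(\Omega_i)$ the linearized system has no solution outside $\mathcal S$. Given such a solution, let $v$ be the first vertex with $f_{k_0v}\ne0$ on $L_G$ for some earlier $k_0$ unconfounded with $v$. For each $k$ before $v$, the vector $x_k$ vanishes on $P_k$. Let $K=\{k\in P_v:(x_v)_k\ne0\}$, or $K=\{k_0\}$ if that set is empty. The functionals $f_{kv}$, $k\in K$, are independent. Indeed, in the first case the only diagonal entry occurring in $f_{kv}$ is $\Omega_{kk}$, and its coefficient is $(x_v)_k\ne0$.

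Principal submatrices of $A$ are invertible. Hence each $x_k$, $k\in K$, lies in a fixed space of dimension $b_k$. Likewise $x_v$, which vanishes on $P_v\setminus K$, lies in a space of dimension $b_v+|K\cap P_v|$ determined by $v$ and $K$. The total dimension is at most $\mu(G)|K|$. The equations are homogeneous in $(x_j)_{j\in K\cup\{v\}}$, and this tuple is nonzero, so we may restrict it to the unit sphere. The dimension is then less than $M|K|$. Lemma~\ref{lem:count}, applied to each of the finitely many pairs $(v,K)$, proves the claim.

The Jacobian of the fit equations at $x=0$ therefore has kernel $\mathcal S$. Choose $\operatorname{codim}\mathcal S$ equations with independent gradients. Near the origin, their zero set is a manifold of dimension $\dim\mathcal S$ that contains $\mathcal S$, so it coincides locally with $\mathcal S$. It also contains all nearby fits. \qed

\medskip
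For the remark after Theorem~\ref{thm:known}, apply Proposition~\ref{prop:general} with $H=G$ and with $\Gamma$ having no edges. By Lemma~\ref{lem:support}, $w_k$ and $w_v$ have disjoint supports for every unconfounded pair. Since $k\in\supp w_k$, the vector $x_v$ vanishes outside $\Sib(v)$. The rank argument in (b) then applies with $V\setminus\Sib(v)$ in place of $V\setminus D_v$.

\section{Proof of Theorem \ref{thm:unknown}}\label{app:unknown}

We have $(I-B)\Sigma_1=\Omega_1A^T$. The principal minors of this matrix are polynomials in the parameters, and they equal one at $B=0$, $\Omega_1=I$. So for almost all parameters, $B$ is a regular fit and $G$ is listed. Discard also the null sets given by Theorem~\ref{thm:main} for the finitely many graphs of bow-degree at most $b$.

Every output $(H,C)$ is now stable. As $W$ is invertible, some permutation $\pi$ has $W_{\pi(v),v}\ne0$ for all $v$. By Lemma~\ref{lem:shape}, $H$ has at least as many bidirected edges as $G$, and by minimality it has equally many. The same lemma gives (b) and $WL_GW^T=L_H$, which is (a).

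For (c), row $\pi(v)$ of $I-C=W(I-B)$ is a nonzero multiple of row $v$ of $I-B$. We finish as in \cite{lingam}. The diagonal of $I-C$ is nonzero, so $\pi(v)\in\{v\}\cup\PA_G(v)$ for every $v$. Acyclicity forces $\pi$ to be the identity, and the unit diagonals force $W=I$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The candidate matrices for $G_b$ correspond bijectively to triples $(x,y,t)\in\mathbb R^Q\times\mathbb R^Q\times\mathbb R$ through
\[
w_u=e_u+x,\qquad w_v=e_v+te_u+y,\qquad t=B_{vu}-C_{vu}.
\]
The fits are the solutions of
\begin{equation}\label{eq:one}
(e_u+x)\,\Omega_i\,(e_v+te_u+y)^T=0,\qquad i=1,\dots,M.
\end{equation}
At the origin, the gradient of equation $i$ is $((\Omega_i)_{v,Q},(\Omega_i)_{u,Q},(\Omega_i)_{uu})$. These are $2b+1$ distinct coordinates on $L_{G_b}$.

\emph{(a)} For almost all $(\Omega_i)$ the $M$ gradients are independent. The fits near the origin form a manifold of dimension $2b+1-M\ge1$.

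\emph{(b)} Fix $q_1\in Q$ and consider the point $x=e_{q_1}$, $y=0$, $t=1$. Let
\[
L'=\{\Omega\in L_{G_b}:\ (e_u+e_{q_1})\Omega(e_v+e_u)^T=0\}.
\]
This space contains a positive definite matrix: take all diagonal entries equal to $2$, entries $-1$ at the pairs $\{u,q_1\}$ and $\{v,q_1\}$, and zeros elsewhere. Hence the positive definite matrices in $L'$ span $L'$.

We claim that the gradient of \eqref{eq:one} at the chosen point, viewed as a linear map $L'\to\mathbb R^{2b+1}$, is surjective. Identify the functional $\Omega\mapsto\xi\Omega\eta^T$ on symmetric matrices with the product of the linear forms $\sum_j\xi_jz_j$ and $\sum_j\eta_jz_j$. Put $f=z_u+z_{q_1}$ and $g=z_v+z_u$. The gradient has components $z_qg$ and $fz_q$ for $q\in Q$, and $fz_u$. The space $L'$ is cut out by $fg$ and $z_uz_v$. It suffices to show that these $2b+3$ quadratic forms are independent. Suppose that
\[
\alpha g+f\,(\beta+\gamma z_u+\delta g)+\kappa z_uz_v=0,
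\]
where $\alpha,\beta$ are linear forms in $(z_q)_{q\in Q}$ and $\gamma,\delta,\kappa$ are scalars. Setting $z_u=-z_{q_1}$ gives $(z_v-z_{q_1})\alpha=\kappa z_{q_1}z_v$. Setting also $z_v=z_{q_1}$ gives $\kappa=0$, and so $\alpha=0$. Then $\beta+\gamma z_u+\delta g=0$, which forces $\delta=\gamma=0$ and $\beta=0$. This proves the claim.

We can therefore choose positive definite $\Omega_1,\dots,\Omega_{2b+1}\in L'$ with independent gradients. By the implicit function theorem, \eqref{eq:one} has a solution with $t$ close to $1$ for all nearby tuples in $L_{G_b}^{2b+1}$. This holds for every $B$.

\emph{(c)} In terms of the data, the fit equations of $G_b$ and of $H_b$ can be written as
\[
(e_u+x)\Sigma_i(e_v+te_u+y)^T=0\qquad\text{and}\qquad(e_u+te_v+x)\Sigma_i(e_v+y)^T=0.
\]
If all $\Sigma_i$ lie in $L_{G_b}$, the origin solves both systems. The gradients there are $((\Sigma_i)_{v,Q},(\Sigma_i)_{u,Q},(\Sigma_i)_{uu})$ and $((\Sigma_i)_{v,Q},(\Sigma_i)_{u,Q},(\Sigma_i)_{vv})$. Choose positive definite $\Sigma_i\in L_{G_b}$ for which both Jacobians are invertible. By the implicit function theorem, every nearby tuple of symmetric matrices has fits of both graphs close to $C=0$. These fits are regular, because the principal minors of $\Sigma_1$ are positive. The preimage of this open set of tuples in the parameter space of $G_b$ is nonempty and open.

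\emph{(d)} In $G_b$ we have $D_u=\{u\}$ and $D_v=\{v\}$, so Theorem~\ref{thm:known}(a) gives uniqueness. Now let $B_{vu}\ne0$, and let $C$ be supported on $H_b$. Then $w_v=A_v-C_{v,Q}A_Q$ is nonzero at both $u$ and $v$. Since $\Sib(u)\cup\Sib(v)=V$ and $w_u\ne0$, Lemma~\ref{lem:support} shows that $\Omega\mapsto w_u\Omega w_v^T$ is nonzero on $L_{G_b}$. The matrices $C$ form a space of dimension $2b+1<M$. By Lemma~\ref{lem:count} with $r=1$, for almost all $(\Omega_i)$ none of them is a fit. \qed

\section{Proof of Lemma \ref{lem:iv} and Theorem \ref{thm:iri}}\label{app:iri}

\emph{Lemma~\ref{lem:iv}.} There are finitely many causal matrices, so we may fix $C$, $v$ and $S$. Each row of $C$ is supported on proper ancestors, so $A$ and $W$ are unit lower triangular in a topological order of $G$. We have
\[
\beta_S^{(i)}(v\mid C)=A_v\Omega_iW_S^T\,(A_S\Omega_iW_S^T)^{-1}.
\]
The determinant of $A_S\Omega_iW_S^T$ is a polynomial in $\theta_i$. Its part of degree $|S|$ is $\det(A_S\diag(\theta_i)W_S^T)$, which equals one at the indicator vector of $S$. So the inverse exists for almost all $\theta_i$.

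The two coefficient vectors are rational functions of $\theta_1$ and of $\theta_2$, respectively. Either they agree only on a null set, which we discard, or they agree identically. In the second case both equal a constant $\beta$, since they depend on different variables. Then $w=A_v-\beta A_S$ satisfies $w(\Psi_1+\diag(\theta))w_s^T=0$ for all $\theta$ and all $s\in S$. The coefficient of $\theta_s$ in this identity is entry $s$ of $w$, because $W_{ss}=1$. So $w$ vanishes on $S$, which says that $A_{v,S}=\beta A_{S,S}$. \qed

\medskip
\emph{Theorem~\ref{thm:iri}.} Work outside the null set of Lemma~\ref{lem:iv}. The zero matrix is causal, and by the lemma so is every later $C$. In particular the graph of $C$ is acyclic, so the order $o$ exists. Every accepted set for $v$ consists of proper ancestors of $v$, since the other entries of $\tau_S(v)$ are zero.

Let $G$ be bow-free with in-degree at most $d$. Suppose that at the start of a round, $C_j=B_j$ for every proper ancestor $j$ of $v$. We show that $C'_v=B_v$.

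The residuals of the parents of $v$ are their true noises. These are uncorrelated with $N_v$ in both environments, as $G$ is bow-free. So $\PA(v)$ is accepted, with coefficient vector $B_{v,\PA(v)}$.

Let $S\neq\PA(v)$ be another accepted set, and let $c$ be $\tau_S(v)$ padded with zeros. Then $\supp c=S$, so $c\ne B_v$. Let $k$ be the index with the largest $o(k)$ at which $c$ and $B_v$ differ. Both vectors are supported on proper ancestors of $v$. On these vertices $o$ is a topological order of $G$, because their rows of $C$ are correct. Consequently the vector
\[
w=A_v-cA=e_v+(B_v-c)A
\]
has entry $B_{vk}-c_k\ne0$ at $k$. But $w$ vanishes on $S$ by the definition of $\tau_S(v)$. Hence $k\notin S$, so $c_k=0$ and $k\in\PA(v)$. The sets $S$ and $\PA(v)$ agree on all vertices after $k$ in the order $o$. Therefore $\sum_{j\in\PA(v)}2^{o(j)}>\sum_{j\in S}2^{o(j)}$, and the algorithm selects $\PA(v)$.

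The rows of vertices without parents are correct from the start. By induction, after round $t$ the row of $v$ is correct whenever every directed path ending at $v$ has length at most $t$. After $p-1$ rounds, $C=B$. Then $(I-C)\Sigma_i(I-C)^T=\Omega_i$, and the bidirected edges are read off correctly. \qed

\end{document}
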